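# On the Cost of the Equivalence between Graph Isomorphism Testing and Function Approximation with GNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Villar, Chen and Bruna proved that graph neural networks (GNNs) which distinguish all non-isomorphic graphs approximate every invariant function once a readout is added. Their theorem does not relate the size of the approximating network to the size of the test or to the difficulty of the target. We prove versions that do. If equivariant networks of size $T$ distinguish all graphs at edit distance more than $\varepsilon$, then any network for a Lipschitz invariant function can be made equivariant with overhead polynomial in $T$ and extra error $O(\varepsilon)$. This includes exact testing, where $\varepsilon=0$. For incomplete models such as Ring-GNN, we show that the optimal overhead equals, up to polynomials, the circuit complexity of Craig interpolation. It is therefore superpolynomial if factoring is hard. The same construction shows that recovering a graph from its 3-WL invariant is NP-hard.

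## 1 Introduction

The expressive power of a GNN is usually measured by the graphs it distinguishes or by the functions it approximates. Chen, Villar, Chen and Bruna [1] showed that the two measures agree: a collection of continuous invariant functions separates all isomorphism classes exactly when it becomes universal after a feed-forward readout is added. Later work extended this to incomplete models, which approximate exactly the functions that are constant on the classes they cannot separate [2, 3].

These theorems ignore size. For binary features, the readout built in [1] has an indicator for every isomorphism class, hence $2^{\Omega(n^2)}$ neurons on graphs with $n$ nodes. Some targets need that many. The natural question concerns the others: if a target has a small ordinary network, and small equivariant networks have enough separating power, does the target have a small equivariant network?

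We answer this question for complete and approximately complete tests, and for every fixed level $k\ge3$ of the Weisfeiler–Leman (WL) hierarchy.

The main contributions are as follows.

- Testing and approximation are polynomially equivalent for equivariant networks at every small accuracy $\varepsilon\ge0$ (Theorems 1 and 3). Their common cost is $2^{\Theta(\Lambda)}$, where $\Lambda=n\log^2(2+\varepsilon n)/(1+\varepsilon n)$ (Theorem 2).
- For functions within the separating power of Ring-GNN, or of $k$-WL for a fixed $k\geq3$, the optimal overhead is that of Craig interpolation (Theorem 4). The lower bound holds against all equivariant architectures.
- For $k\ge3$, the $k$-WL invariant can be inverted in polynomial time if and only if P = NP (Corollary 2). This answers a question of Otto [15].

## 2 Related Work

**Separation and approximation.** Azizian and Lelarge [2] and Geerts and Reutter [3] generalized [1] through the Stone–Weierstrass theorem, without size bounds. Siegel et al. [4] proved rates over Hölder classes for several equivariant architectures. Our bounds instead compare with the best network for each individual target. The standard construction with such a guarantee averages over all permutations [5] and multiplies the size by $n!$.

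**Symmetric circuits and robust isomorphism.** Exact testing needs WL dimension $\Omega(n)$ [7]. Support arguments turn WL lower bounds into size bounds for symmetric circuits [8, 9]; see also [10] on hardness for invariant networks. For graphs at normalized edit distance $\varepsilon$, Dahan et al. [11] showed that dimension $O(\varepsilon^{-1}\log n)$ suffices and $\Omega(\varepsilon^{-1})$ is needed. The order $\log n$ is optimal for fixed $\varepsilon$ [12]. We need a lower bound uniform in $\varepsilon$, and obtain it by combining the graphs of [7] with Tanner codes [22].

**Canonical forms and inversion.** Gurevich [14] turned complete invariants into canonical forms, using choices of nodes that an equivariant network cannot make. Our upper bound adapts the refine-and-decompose strategy behind the $2^{O(n)}$ algorithm of Corneil and Goldberg [13]. It also uses the familiar idea that fixing a few nodes makes the rest of a graph nearly homogeneous [23, 11].

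Otto [15] inverted the invariant of two-variable counting logic in polynomial time and asked about more variables. Message-passing networks have a related polynomial-overhead theorem [17]. Grohe [16] proved hardness of canonization for the logics without counting. To our knowledge, the case with counting has remained open. Our construction for it adds products to the parity gadgets of [7]. The idea of certifying a secret-shared witness through local views comes from zero-knowledge proofs [24].

## 3 Isomorphism Testing and Approximation at Polynomial Cost

**Notations.** As in [1], a graph is a matrix in $\mathcal G=\mathcal X^{n\times n}$, and $S_n$ acts by relabeling nodes. We assume $\{0,1\}\subseteq\mathcal X\subseteq[0,1]$. Logarithms have base 2. The normalized edit distance and the oscillation of an invariant function are
$$\operatorname{dist}(G,G')=\min_{\pi\in S_n}\frac1{n^2}\sum_{u,v}|G_{uv}-(\pi G')_{uv}|,\qquad 
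\operatorname{osc}_f(\varepsilon)=\sup_{\operatorname{dist}(G,G')\le\varepsilon}|f(G)-f(G')|.$$

A *network* is a directed acyclic graph of neurons. Each non-input neuron applies ReLU or the identity to a rational affine combination of its in-neighbors. The *size* $|g|$ of a network $g$ is its number of neurons plus the total bit length of its weights and biases. On Boolean inputs, networks and Boolean circuits simulate each other with polynomial overhead.

**Definition 1.** A network on $\mathcal G$ is **equivariant** if the action of $S_n$ on its inputs extends to an action on all neurons that preserves weights, biases and activations and fixes each output. Its **orbit size** is the size of the largest orbit of neurons.

The outputs of an equivariant network are invariant. The definition allows arbitrary permutation representations as hidden layers. For example, an Invariant Graph Network of order $k$ has orbit size at most $n^k$, whatever its depth and number of channels.

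**Definition 2.** A collection $\mathcal C$ of invariant functions is **$\varepsilon$-discriminating** if, whenever $\operatorname{dist}(G,G')>\varepsilon$, some $h\in\mathcal C$ has $h(G)\ne h(G')$.

For $\varepsilon=0$ this is the GIso-discriminating property of [1]. Passing from approximation to testing costs nothing: if $\operatorname{dist}(G,G')>\varepsilon$, then any function within $\varepsilon/2$ of $\operatorname{dist}(G,\cdot)$ separates $G$ from $G'$. Our results concern the other direction.

In this section $c,C,\varepsilon_0,n_0$ denote positive absolute constants, with $n\ge n_0$ and $0\le\varepsilon\le\varepsilon_0$. The value of $C$ may differ between statements.

### 3.1 Finite feature space

**Theorem 1.** *Let $\mathcal X=\{0,1/q,\dots,1\}$. Suppose that some $\varepsilon$-discriminating collection consists of equivariant networks of orbit size at most $T$. Then there is an equivariant network $\Phi:\mathcal G\to\mathcal G$ of size at most $(qT)^C$ such that, for every invariant $f$ and every network $g$,*
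$$\|g\circ\Phi-f\|_\infty\le\|g-f\|_\infty+\operatorname{osc}_f(\varepsilon).$$

As in [1], the approximant consists of invariant features followed by a readout. Here the same $n^2$ features serve all targets, and the readout is the ordinary network $g$, unchanged. The features come from a new equivariant network, which need not belong to the given collection. We prove the theorem by determining both costs.

**Theorem 2.** *Let $\Lambda=n\log^2(2+\varepsilon n)/(1+\varepsilon n)$.*

*(a) There are two simple graphs at distance more than $\varepsilon$ that no equivariant network of orbit size less than $2^{c\Lambda}$ distinguishes. This holds even with real weights and arbitrary activations.*

*(b) For $\mathcal X=\{0,1/q,\dots,1\}$, there is an equivariant network $\Phi:\mathcal G\to\mathcal G$ of size at most $q^C2^{C\Lambda}$ with $\operatorname{dist}(G,\Phi(G))\le\varepsilon$ for all $G$.*

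Appendices B.1 and B.2 contain the proof.

*Proof of Theorem 1.* Part (a) gives $T\ge2^{c\Lambda}$, so the network in (b) has size $(qT)^{O(1)}$. Moreover,
$$|g(\Phi G)-f(G)|\le|g(\Phi G)-f(\Phi G)|+|f(\Phi G)-f(G)|.\qquad\square$$

For binary features, exact symmetrization therefore has size $2^{O(n)}+|g|$, compared with $n!\,|g|$ for averaging. For fixed $\varepsilon>0$, the size is $n^{O(\log n)}+|g|$.

### 3.2 Continuous feature space

**Theorem 3.** *Let $\mathcal X=[0,1]$, and suppose that some $\varepsilon$-discriminating collection consists of equivariant networks of orbit size at most $T$. For every invariant $f:\mathcal G\to[0,1]$, every network $g$ and every integer $q\ge1$, there is an equivariant network $F$ of size at most $(qT)^C|g|$ with*
$$\|F-f\|_\infty\le\|g-f\|_\infty+\operatorname{osc}_f(\varepsilon+1/q)+1/q.$$

For continuous $f$, taking $\varepsilon=0$ and $q$ large gives universal approximation with an explicit size bound. The proof is in Appendix B.3.

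## 4 The Cost of Approximation for Ring-GNN

### 4.1 Defining the overhead

Let $\mathcal X=\{0,1\}$. We index the WL hierarchy as in [1]. For $k\geq 2$, two graphs are then $k$-WL equivalent exactly when they satisfy the same sentences of first-order logic with counting quantifiers and $k$ variables [7]. Ring-GNN has the separating power of 3-WL [1, 6].

Call $f$ *$k$-WL invariant* if it is constant on $k$-WL equivalence classes. In the language of [1], such an $f$ is measurable with respect to the sigma-algebra of the test. The qualitative equivalence says that a model with the power of $k$-WL approximates every such function.

**Definition 3.** $\operatorname{Eq}_k(s)$ is the least number with the following property. Every $k$-WL invariant $f:\{0,1\}^{n\times n}\to\{0,1\}$ computed by a network of size at most $s$ is approximated within $1/3$ by an equivariant network of size at most $\operatorname{Eq}_k(s)$.

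The equivariant network may have any architecture, including one far stronger than $k$-WL. Otto's theorem [15] implies that $\operatorname{Eq}_2$ is polynomial: compute the invariant, invert it, and apply the given network.

**Definition 4.** Consider Boolean circuits $B_0(y,z)$ and $B_1(y,z)$ of size at most $s$, inputs included, such that the sets $Y_b=\{y:\exists z\ B_b(y,z)=1\}$ are disjoint. An **interpolant** is a circuit that outputs $b$ on $Y_b$ for $b=0,1$. We write $\operatorname{Int}(s)$ for the maximum, over such pairs, of the size of a smallest interpolant.

This is the complexity of Craig interpolation, or of separating disjoint NP sets [18, 19].

### 4.2 Approximation is as hard as interpolation

**Theorem 4.** *For every fixed $k\ge3$ there is a constant $C$ such that, for all $s\ge2$,*
$$\operatorname{Eq}_k(s)\le\big(s\operatorname{Int}(s^C)\big)^C\qquad\text{and}\qquad \operatorname{Int}(s)\le\big(s\operatorname{Eq}_k(s^C)\big)^C.$$

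The second inequality is the substantial one. We encode a witness $z$ in a graph so that 3-WL certifies that some valid witness is present, and an ordinary algorithm can read it. Yet the output of any small equivariant network on this graph can be computed from $y$ alone.

**Corollary 1.** *If factoring has no polynomial-size circuits, then $\operatorname{Eq}_3$ is not polynomially bounded. If factoring $m$-bit integers needs circuits of size $2^{m^{\Omega(1)}}$, then $\operatorname{Eq}_3(s)\ge2^{s^{\Omega(1)}}$.*

Theorem 4 is unconditional. Removing the hypothesis from Corollary 1 would prove P $\ne$ NP, since P = NP makes $\operatorname{Int}$ polynomial.

The *$k$-WL invariant* of a graph records $n$ in unary and, for each refinement round, the sorted color signatures with their multiplicities. It has polynomial length and characterizes the equivalence class. To *invert* it is to produce some graph with that invariant.

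**Corollary 2.** *For every fixed $k\ge3$, the $k$-WL invariant of graphs in $\{0,1\}^{n\times n}$ can be inverted in polynomial time if and only if* P = NP.

Appendix C proves these three statements.

## 5 Conclusions

The equivalence of [1] holds at polynomial cost for complete and approximately complete equivariant tests. Under standard assumptions it fails at polynomial cost at every fixed level $k\ge3$ of the WL hierarchy. Thus a target can be easy to compute, lie within the separating power of Ring-GNN, and still have no small equivariant network.

Our constructions have large constants and are not proposed as practical architectures. We leave open whether the overhead is polynomial on graph families in which every node coloring of every member is identified by a fixed WL level.

## References

[1] Z. Chen, S. Villar, L. Chen, J. Bruna. On the equivalence between graph isomorphism testing and function approximation with GNNs. NeurIPS 2019; arXiv:1905.12560.

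[2] W. Azizian, M. Lelarge. Expressive power of invariant and equivariant graph neural networks. ICLR 2021.

[3] F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. ICLR 2022.

[4] J. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.

[5] R. Murphy, B. Srinivasan, V. Rao, B. Ribeiro. Relational pooling for graph representations. ICML 2019.

[6] H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. NeurIPS 2019.

[7] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.

[8] M. Anderson, A. Dawar. On symmetric circuits and fixed-point logics. arXiv:1401.1125.

[9] A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. arXiv:2002.06451.

[10] The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403.

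[11] A. Dahan, M. Grohe, D. Neuen, T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584.

[12] Edit distance and domination within Weisfeiler–Leman classes. arXiv:2612.11574.

[13] D. Corneil, M. Goldberg. A non-factorial algorithm for canonical numbering of a graph. J. Algorithms 5, 1984.

[14] Y. Gurevich. From invariants to canonization. Bull. EATCS 63, 1997.

[15] M. Otto. *Bounded Variable Logics and Counting.* Springer, 1997.

[16] M. Grohe. Canonization for $L^k$-equivalence is hard. CSL 1997.

[17] E. Rosenbluth, M. Grohe. Repetition makes perfect: recurrent graph neural networks match message passing limit. Preprint, 2025.

[18] J. Grollmann, A. Selman. Complexity measures for public-key cryptosystems. SIAM J. Comput. 17, 1988.

[19] D. Mundici. Tautologies with a unique Craig interpolant, uniform vs. nonuniform complexity. Ann. Pure Appl. Logic 27, 1984.

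[20] J. Dixon, B. Mortimer. *Permutation Groups.* Springer, 1996.

[21] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Mem. AMS 195, 2008.

[22] R. M. Tanner. A recursive approach to low complexity codes. IEEE Trans. Inf. Theory 27, 1981.

[23] V. Zemlyachenko, N. Korneenko, R. Tyshkevich. Graph isomorphism problem. J. Soviet Math. 29, 1985.

[24] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Zero-knowledge from secure multiparty computation. STOC 2007.

## Appendix A. Two Facts about Equivariant Networks

Both facts are standard for symmetric circuits [8, 9].

### A.1 Table computations

A *table* assigns a bit string to each tuple in $[n]^j$, where $j$ is bounded by a constant. A table with $j=0$ is *index-free*. A *table computation* uses two operations:

- apply the same Boolean circuit at every tuple, reading its equality pattern and the entries of earlier tables at tuples formed from its indices;
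- count the ones of a given bit along one index.

An equivariant network performs a table computation with polynomial overhead, using neurons indexed by a tuple and a channel. Indeed, AND is $\operatorname{ReLU}(a+b-1)$ and NOT is $1-a$. Sums, and inputs in $\{0,1/q,\dots,1\}$, are converted to binary by piecewise linear functions.

Table computations can represent multisets by count vectors, replace signatures by their ranks, and find connected components. In particular, they compute the $k$-WL invariant in polynomial size. They also simulate Ring-GNN in fixed-point arithmetic with exact sums and entrywise rounding, so Theorem 4 covers that model.

### A.2 Supports

Write $\omega(G)$ for the value of a neuron $\omega$, and $w(\omega,\nu)$ for the weight from $\nu$ to $\omega$. Equivariance gives $(\theta\omega)(\theta G)=\omega(G)$ for $\theta\in S_n$. Hence, for every set $\mathcal N$ of neurons preserved by $\theta$,
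$$\sum_{\nu\in\mathcal N}w(\omega,\nu)\,\nu(G)=\sum_{\nu\in\mathcal N}w(\theta\omega,\nu)\,\nu(\theta G).\tag{1}$$

A *system of supports* assigns a set $\operatorname{supp}\omega\subseteq[n]$ to each neuron, subject to three conditions:

- $\operatorname{supp}(\theta\omega)=\theta\operatorname{supp}\omega$;
- every even permutation fixing $\operatorname{supp}\omega$ pointwise fixes $\omega$;
- the input $(u,v)$ has support $\{u,v\}$, and outputs have empty support.

**Lemma 1.** *Let $n\ge12$ and $2\le K\le n/4$. An equivariant network of orbit size less than $\binom nK$ has a system of supports of size at most $K$.*

*Proof.* By [20, Theorem 5.2B], in this range every subgroup $H\le S_n$ of index less than $\binom nK$ satisfies
$$\operatorname{Alt}([n]\setminus\Delta)\le H\le\operatorname{Sym}(\Delta)\times\operatorname{Sym}([n]\setminus\Delta)$$
for some $\Delta$ with $|\Delta|<K$. Apply this to the stabilizer of one neuron in each hidden orbit, and transport $\Delta$ along the orbit. The transport is well defined because the stabilizer preserves $\Delta$. $\square$

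## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 2(a)

**Parameters.** Let $H_2$ be the binary entropy function. Fix $0<\beta\le1/100$ with $H_2(6\beta)<1/100$. By [21], there is an even $d$ such that simple $d$-regular graphs with second eigenvalue at most $\beta d$ exist on every sufficiently large number of vertices. For a large constant $C_0$, put
$$\varepsilon'=\max(\varepsilon,C_0/n),\quad h=\Big\lceil\frac{40\log(\varepsilon'n)}d\Big\rceil,\quad m=dh,\quad t=h\Big\lfloor\frac d{400\varepsilon'}\Big\rfloor,\quad r=\Big\lfloor\log\frac nt\Big\rfloor.$$
For $\varepsilon_0$ small and $n_0$ large, $n/t$ lies between $400\varepsilon'n/m$ and $800\varepsilon'n/m$. For $C_0$ large, this gives
$$\tfrac12\log(\varepsilon'n)\le r\le\log(\varepsilon'n),\qquad m/100\le r\le m/40,\qquad n/2<t2^r\le n.$$
We may take $m$ and $t$ larger than any fixed constant.

Take one of these expanders on $t/h$ vertices. Replace each vertex by $h$ copies and each edge by a complete bipartite graph. The result is an $m$-regular graph $([t],E)$ with second eigenvalue at most $\beta m$. So the number $e(W)$ of edges inside any set $W$ satisfies
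$$2e(W)\le m|W|\,(|W|/t+\beta).\tag{2}$$

For each $i\in[t]$, choose linear forms $\lambda_{i,e}$ on $\mathbb F_2^r$, one for each edge $e\ni i$, such that any set of at most $6\beta m$ of them is independent. A greedy choice works, since each step excludes at most $2^{H_2(6\beta)m}<2^r$ forms.

For $b\in\mathbb F_2^E$, let $G_b$ have nodes $(i,x)\in[t]\times\mathbb F_2^r$, padded with isolated nodes up to $n$. For $e=ij\in E$, join $(i,x)$ to $(j,x')$ when $\lambda_{i,e}(x)+\lambda_{j,e}(x')=b_e$.

**Small networks do not distinguish the graphs $G_b$.** Let $K=\lfloor\beta t/4\rfloor$. For $U\subseteq[t]$, obtain $\operatorname{cl}U$ by repeatedly adding a vertex with at least $4\beta m$ neighbors in the current set. This operation is monotone in $U$.

If $|U|\le2K$, then $|\operatorname{cl}U|\le2|U|$. Otherwise the first $|U|$ additions give a nonempty set $W$ with $|W|\le\beta t$ and $e(W)\ge2\beta m|W|$, contrary to (2).

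Consider a network of orbit size less than $\binom nK$, with supports from Lemma 1. Let $U(\omega)$ be the set of $i$ such that $\operatorname{supp}\omega$ contains a node $(i,x)$. We show by induction on depth that
$$\omega(G_b)=\omega(G_{b'})\quad\text{whenever $b$ and $b'$ agree on the edges inside }\operatorname{cl}U(\omega).$$
This holds for inputs. For another neuron $\omega$, put $U=U(\omega)$. Fix $U'$ with $|U'|\le K$, and let $\mathcal N=\{\nu:U(\nu)=U'\}$ and $W=\operatorname{cl}(U\cup U')$.

By (2), every nonempty subset of $W$ induces a graph with a vertex of degree at most $2\beta m$. So $W\setminus\operatorname{cl}U$ has an ordering in which each vertex has at most $2\beta m$ earlier neighbors. Each also has fewer than $4\beta m$ neighbors in $\operatorname{cl}U$.

Set $a_i=0$ on $\operatorname{cl}U$ and outside $W$. By independence of the forms, we can choose the other $a_i\in\mathbb F_2^r$ in this order so that
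$$b''_e:=b_e+\lambda_{i,e}(a_i)+\lambda_{j,e}(a_j)\qquad(e=ij\in E)$$
equals $b'_e$ on every edge inside $W$.

The permutation $\theta(i,x)=(i,x+a_i)$ sends $G_b$ to $G_{b''}$. It is even because $r\ge2$, so it fixes $\omega$. It also preserves $\mathcal N$. By (1) and the induction hypothesis, $\mathcal N$ contributes the same amount to $\omega$ on $G_b$, $G_{b''}$ and $G_{b'}$. Summing over $U'$ completes the induction. Since $\operatorname{cl}\emptyset=\emptyset$, the outputs do not depend on $b$.

**Some $G_b$ is far from $G_0$.** Suppose that $\operatorname{dist}(G_b,G_0)\le m/(400t)$ for all $b$. Then each $G_b$ has a bijection to $G_0$ that is wrong on at most $|E|4^r/100$ unordered pairs.

Choose $b$ uniformly, and choose a uniform node $(i,x_i)$ independently for each $i$. These nodes induce a uniformly random subset $Z\subseteq E$. For $\varphi:[t]\to[n]$, let $Z^\varphi$ be the set of $ij\in E$ with $\varphi(i)$ adjacent to $\varphi(j)$ in $G_0$. By Markov's inequality, at least half of all sets $Z$ are within Hamming distance $|E|/50$ of some $Z^\varphi$.

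Delete from $Z^\varphi$ the connected components with fewer than $t/100$ vertices. By (2), this removes at most $|E|/50$ edges. What remains is determined by a rooted spanning forest of the large components, the images of its at most 100 roots, and the images of its other vertices. Each of the latter is adjacent in $G_0$ to the image of its parent. The number of possibilities is therefore at most
$$(m+2)^t\,n^{100}\,(m2^r)^t\le2^{|E|/10}.$$
Here we used $|E|=mt/2$, $r\le m/40$ and $n<2t2^r$, with $m$ and $t$ large.

A Hamming ball of radius $|E|/25$ has at most $2^{|E|/4}$ elements. Hence $2^{|E|-1}\le2^{0.35|E|}$, a contradiction.

Thus some $G_b$ has distance more than $m/(400t)\ge\varepsilon$ from $G_0$. Distinguishing the two needs orbit size at least $\binom nK\ge2^{rK}$. Finally, $rK=\Omega(\log^2(\varepsilon'n)/\varepsilon')=\Omega(\Lambda)$. $\square$

### B.2 Proof of Theorem 2(b)

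The *label* of a pair $(u,v)$ in a graph $G$ is $(G_{uv},G_{vu})$. Given $S\subseteq[n]$, partition the nodes as follows. Each node of $S$ forms its own class, and the other nodes are grouped by their labels to $S$. Let $G^S$ be obtained by replacing each block of $G$ by its most frequent entry, taking the smallest in a tie.

The rows and columns indexed by $S$ do not change. So two nodes outside $S$ with the same labels to $S$ in $G^S$ have identical rows and columns in $G^S$. We use two lemmas.

**Lemma 2.** *For every integer $1\le k\le n/2$, there is $S$ with $|S|\le2k$ such that $G$ and $G^S$ differ in at most $4n^2\log(2n/k)/k$ entries.*

**Lemma 3.** *There is a table computation of size $\operatorname{poly}(n,q)$ that takes $G$, $S$ and a marking $\mu:[n]\to[n]$, and either fails or outputs an index-free matrix isomorphic to $G^S$. If $1\le K\le n$ and $|S|\le K$, it succeeds for some $\mu$ with*
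$$|\{v:\mu(v)>1\}|\le K,\qquad\prod_v\mu(v)\le(3en/K)^K.\tag{3}$$

If $\varepsilon>0$ and $k=\lceil4\log(2+\varepsilon n)/\varepsilon\rceil$ is at most $n/2$, put $K=2k$. Otherwise $\varepsilon n=O(1)$, and we put $K=n$. In both cases $K\log(3en/K)=O(\Lambda)$. Also, some $S$ with $|S|\le K$ has $G^S$ differing from $G$ in at most $\varepsilon n^2$ entries. This follows from Lemma 2 in the first case, and by taking $S=[n]$ in the second.

The number of $K$-tuples of positive integers with product at most $P$ is at most $P^2(\sum_jj^{-2})^K\le P^22^K$. Hence there are $2^{O(\Lambda)}$ pairs $(S,\mu)$ satisfying $|S|\le K$ and (3). The group $S_n$ permutes these pairs.

Run one copy of Lemma 3 for each pair, supplying $S$ and $\mu$ as biases. Discard a copy if it fails or if $G^S$ differs from $G$ in more than $\varepsilon n^2$ entries. At least one copy remains. Output the lexicographically least remaining matrix. It is found bit by bit, with one OR over all copies for each bit.

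This network is equivariant. Since $\log n=O(\Lambda)$, its size is $q^{O(1)}2^{O(\Lambda)}$. $\square$

#### B.2.1 Proof of Lemma 2

Given a partition and a node $v$, split each class according to the label to $v$. In each class, call all parts except one largest part *minor*. The *defect* of $v$ is the total size of the minor parts. It cannot increase when the partition is refined.

Start with one class and perform $2k$ steps, each splitting by a node of maximum defect. The parts of size at least $n/k$ form a tree with at most $k$ leaves. A step that creates a minor part of size at least $n/k$ creates a branching in this tree. So at least $k$ steps create no such minor part.

Successive minor parts containing a given node at least halve in size. Thus each node lies in at most $\log(2n/k)$ minor parts of size less than $n/k$. It follows that, before some step, every node has defect at most $\Delta=(n/k)\log(2n/k)$. Let $S$ be the set of nodes chosen before that step. The partition defining $G^S$ is finer, so it obeys the same bound.

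In a block $A\times B$, take independent uniform nodes $u,u'\in A$ and $v,v'\in B$. The fraction of entries changed in this block is at most
$$\Pr[G_{uv}\ne G_{u'v'}]\le\Pr[G_{uv}\ne G_{u'v}]+\Pr[G_{u'v}\ne G_{u'v'}].$$
Multiply by $|A||B|$ and sum over blocks. Each term on the right contributes at most twice the sum of all defects. The total is at most $4n\Delta$. $\square$

#### B.2.2 Proof of Lemma 3

Labels now refer to $G^S$.

**The procedure.** Maintain a coloring of the nodes and a partition into *pieces*. A *cell* is a color class within a piece. Initially there is one piece, and the color of a node records its diagonal entry and whether it lies in $S$. Perform $2n$ rounds of three steps.

1. Refine the coloring until any two nodes of the same color see the same multiset of pairs (color, label) among the other nodes of their own pieces. This takes at most $n$ iterations. Colors are renamed by rank.
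2. Call a pair of distinct nodes in a piece *ordinary* if its label is carried by more than half of the ordered pairs of distinct nodes between the same two cells. This is a symmetric relation. The other pairs form the *exceptional graph* of the piece.
3. Consider each piece with at least two nodes. If its exceptional graph is disconnected, split the piece into the components. Otherwise select its smallest cell $A$, breaking ties by color, and append a flag to the color of every $v\in A$ with $\mu(v)=|A|$.

The run succeeds if all final pieces are singletons. Two properties hold after step 1.

- **(P1)** A node in a singleton cell is isolated in the exceptional graph, because its label to each other cell is constant.
- **(P2)** A node outside a piece has a constant label to each cell of that piece. Indeed, when they were separated, all these pairs were ordinary and lay between the same two cells.

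**A successful run gives a copy of $G^S$.** Let $\tau(u,v)$ be the round in which $u$ and $v$ are separated, with $\tau(u,u)=2n+1$. For $u\neq v$, the pair is ordinary in that round. By step 1, its label is then determined by the colors of $u$ and $v$. Colors are only ever refined, so $G^S_{uv}$ is a function of $\tau(u,v)$ and the two final colors. The same is true on the diagonal.

Refine the final coloring until it is stable for the pair labels $\tau$ on all of $[n]$. For each $j$, the color of $u$ now determines the vector of color counts of the piece $\{v:\tau(u,v)\ge j\}$. Record these vectors, and the function giving $G^S_{uv}$, in an index-free table.

This table allows us to rebuild the tree of pieces from the top in polynomial time. Given the count vector of a piece, take its least remaining color. The table gives the vector of a child containing that color. Subtract it and repeat. At each stage the remainder is the sum of the vectors of the remaining children, so all children are recovered. The rebuilt tree with its leaf colors determines a matrix isomorphic to $G^S$. Everything so far is a table computation of polynomial size.

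**A successful marking exists.** Run the procedure, but flag one arbitrary node $v$ whenever a cell $A$ is selected. Put $\mu(v)=|A|$, and give mark 1 to nodes that are never flagged. By (P1), $|A|\ge2$, and $v$ is split off in the next round. So the run succeeds within $2n$ rounds.

Any other node of $A$ is either never flagged or is flagged later in a smaller cell. Therefore the marking $\mu$ reproduces this run. It remains to verify (3).

**At most $|S|$ nodes are flagged.** We show that flagging $v\in A$ in a piece $U$ splits a cell inside $S\cap U$ by the end of the next refinement. This is clear if $A\subseteq S$.

Otherwise $A\cap S=\emptyset$. Suppose that $v$ has a constant label to every cell inside $S\cap U$. By step 1 and (P2), all nodes of $A$ then have the same labels to $S$, and hence identical rows and columns. By step 1 again, the label between $A$ and any cell of $U$ is constant. This makes $v$ isolated in a connected exceptional graph, which is impossible. So $v$ has two different labels to some cell inside $S\cap U$, and that cell splits.

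Since $S$ contains at most $|S|$ cells, at most $|S|$ nodes are flagged.

**At most $3n/a$ marks are at least $a$, for $a\ge2$.** Consider the selections in which the selected cell has size at least $a$. Describe each by its piece $U$ and its set of cells $P$. All these cells have size at least $a$. The selections form a forest, in which descendants are later selections on subpieces.

We claim that the subtree of $(U,P)$ has at most $3|U|/a-|P|-1$ vertices. Let its children be $(U_i,P_i)$ for $1\le i\le j$, and put $Y=U\setminus\bigcup_iU_i$. The $U_i$ are disjoint. By induction, it suffices to show that
$$3|Y|/a+\sum_i|P_i|-|P|+j\ge2.\tag{4}$$
Every cell of $P$ not contained in $Y$ contains a cell of some $P_i$. So $\sum_i|P_i|\ge|P|-|Y|/a$, and the left side of (4) is at least $2|Y|/a+j$. This settles every case except $j=1$ with $|Y|<a/2$.

In that case, $U_1$ contains more than half of every cell of $P$. Suppose that $|P_1|=|P|$. Then the cells of $P_1$ are the intersections of those of $P$ with $U_1$. By (P2), each node of $Y$ has a constant label to each such intersection. By step 1, this is the majority label between the corresponding cells of $P$. So the exceptional graph of $(U,P)$ has no edge from $Y$ to $U_1$. But this graph is connected, and $Y$ contains the flagged node. Hence $|P_1|>|P|$, which gives (4).

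Summing the claim over the roots, whose pieces are disjoint, gives the bound $3n/a$. Thus the $i$-th largest mark is at most $3n/i$, and
$$\prod_v\mu(v)\le(3n)^K/K!\le(3en/K)^K.\qquad\square$$

### B.3 Proof of Theorem 3

Theorem 2(a) gives $T\ge2^{c\Lambda}$. Let $\Phi$ be the network from Theorem 2(b). We use the standard device of averaging over shifted roundings. Put $M=qn^2$ and $\operatorname{clip}(x)=\min(1,\max(0,x))$. For $0\le j<M$, define
$$\rho_j(x)=\frac1q\sum_{i=0}^{q-1}\operatorname{clip}(qMx-iM-j).$$
On $[0,1]$ we have $|\rho_j(x)-x|\le1/q$. For each $x$, at most one $j$ has $\rho_j(x)\notin\{0,1/q,\dots,1\}$. Apply $\rho_j$ entrywise and set
$$F(G)=\frac1M\sum_{j=0}^{M-1}\operatorname{clip}\big(g(\Phi(\rho_jG))\big).$$

For all but at most $n^2$ indices $j$, the matrix $\Phi(\rho_jG)$ lies in $\mathcal G$ and is within distance $\varepsilon+1/q$ of $G$. The corresponding terms have error at most $\|g-f\|_\infty+\operatorname{osc}_f(\varepsilon+1/q)$. The other terms contribute at most $n^2/M=1/q$ to the error. The network $F$ is equivariant and has size $(qT)^{O(1)}|g|$. $\square$

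## Appendix C. Proofs for Section 4

### C.1 Encoding a solution in a graph

All arithmetic in this subsection is over $\mathbb F_2$. A *system* has variables $x_0,\dots,x_m$, a parameter string $y$, and a list of equations
$$\sum_{(i,j)\in Q}c^Q_{ij}\,x_ix_j=0.$$
Each index set $Q$ has at most three pairs, and each coefficient is 1 or a bit of $y$. A *solution for $y$* satisfies these equations and has $x_0=1$.

Systems express circuit satisfiability with polynomial overhead. The equation $x_ix_j+x_lx_0+x_0x_0=0$ describes a NAND gate. The equation $x_lx_0+c\,x_0x_0=0$ fixes an input or the output.

Fix $K\ge2$ and take a square grid with $20K+1$ points on each side. Let $D$ be its point–edge incidence matrix and $D_2$ its edge–square incidence matrix. Then $\mathbf 1^\top D=0$ and $\ker D=\operatorname{im}D_2$. Write $\delta_p$ and $\delta_e$ for the unit vectors of a point and an edge. Fix a corner $o$, and for each point $p$ fix the edge vector $\pi_p$ of a path from $o$ to $p$.

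**Data and checks.** The *data* consist of:

- vectors $A_0,\dots,A_m$ indexed by points;
- a vector $N$ indexed by edges;
- for each equation $Q$, an edges-by-points matrix $L_Q$ and a points-by-edges matrix $R_Q$.

A *check* is one coordinate of one of the equations
$$DN=\delta_o+A_0,\qquad DL_Q+R_QD^\top=\sum_{(i,j)\in Q}c^Q_{ij}A_iA_j^\top.\tag{5}$$
Its *scope* is the set of data coordinates that formally occur in it. If all checks hold, then summing all coordinates in (5) shows that $x_i=\mathbf 1^\top A_i$ is a solution for $y$.

**Masks.** Conversely, let $x$ be a solution and $p$ a point, and put $a_i=x_i\delta_p$. Introduce *mask bits*: edge vectors $\alpha_i$, edges-by-edges matrices $\gamma_{ij}$, and a vector $\eta$ indexed by squares. Define
$$\begin{aligned}
A_i&=a_i+D\alpha_i,& L_Q&=\sum_{(i,j)\in Q}c^Q_{ij}\big(\alpha_iA_j^\top+\gamma_{ij}D^\top\big),\\
N&=\pi_p+\alpha_0+D_2\eta,& R_Q&=\sum_{(i,j)\in Q}c^Q_{ij}\big(a_i\alpha_j^\top+D\gamma_{ij}\big).
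\end{aligned}\tag{6}$$
These data satisfy (5) for all values of the masks. The first equation uses $x_0=1$. For the second, the $\gamma$ terms cancel and leave $\sum c^Q_{ij}(A_iA_j^\top+a_ia_j^\top)$. The sum $\sum c^Q_{ij}a_ia_j^\top$ vanishes because $x$ is a solution.

The scope of a check $z$ depends only on the following bounded set $I_z$ of mask bits.

- For the first equation at a point $r$: the bits $\alpha_0(e)$ with $e\ni r$, and the bits of $\eta$ on squares containing $r$.
- For the second equation at $(r,r')$: the bits $\alpha_i(e)$, $\alpha_j(e')$ and $\gamma_{ij}(e,e')$ with $(i,j)\in Q$, $e\ni r$ and $e'\ni r'$.

Call $\alpha_j(e')$ the *parent* of $\gamma_{ij}(e,e')$. Each $I_z$ contains the parents of its $\gamma$ bits.

**The graph $G_p=G_p(y,x)$.** Its main nodes are divided into *sorts*.

- For a mask bit $\xi$, the sort $V_\xi$ consists of the assignments to $\xi$ and its parent, if it has one. It has two or four nodes.
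- For a check $z$, the sort $V_z$ consists of the assignments to $I_z$. Each such node has a *view*, namely the values that (6) gives to the scope of $z$.

Draw an arc from each node of $V_z$ to its restriction in $V_\xi$, for every $\xi\in I_z$. If $\xi$ has a parent, also draw an arc from each node of $V_\xi$ to its restriction in the parent's sort.

Give each main node a color, which is a nonzero string of a fixed length $\ell$ recording $y$, its sort and its view. To encode the colors, add *ruler* nodes $1,\dots,\ell$ with arcs $i\to j$ for $i\le j$. These are the only nodes with loops. A main node points to ruler node $j$ when bit $j$ of its color is 1. Finally, add $10K$ isolated nodes.

The node set does not depend on $x$, $y$ or $p$. Its size $n$ is polynomial in $K$ and the size of the system.

The *footprint* of a sort, or of one of its nodes, is the set of endpoints of the grid edges indexing its $\alpha$ and $\gamma$ bits. It has at most ten points. Ruler nodes and isolated nodes have empty footprints.

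### C.2 Three lemmas

**Lemma 4.** *(a) If the footprint of a node avoids $p$, then its row in $G_p$ is computable in polynomial time from $y$ and $p$, without $x$.*

*(b) For adjacent grid points $p,p'$, there is an isomorphism $G_p\to G_{p'}$ that preserves every sort and fixes all other nodes. On each sort whose footprint avoids $p$, it is independent of $x$ and $y$ and computable in polynomial time.*

*Proof.* (a) The views in (6) involve $x$ only through values $a_i(r)$ with $r$ in the footprint. These values are zero when $r\ne p$.

(b) Let $e=pp'$ and $a_i'=x_i\delta_{p'}=a_i+x_iD\delta_e$. The vector $\pi_p+\pi_{p'}+\delta_e$ lies in $\ker D$, so it equals $D_2\zeta$ for some $\zeta$ depending only on $p,p'$. Substitute
$$\alpha_i'=\alpha_i+x_i\delta_e,\qquad\gamma_{ij}'=\gamma_{ij}+x_i\delta_e\alpha_j^\top,\qquad\eta'=\eta+\zeta.$$
Each bit changes by a constant or by a multiple of its parent. The substitution is therefore a bijection on every sort and commutes with restrictions.

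Evaluate (6) at $p'$ with the new masks. We get $A_i'=A_i$ and $N'=N$, and
$$L_Q'+L_Q=\sum c^Q_{ij}\,x_i\delta_e(A_j+D\alpha_j)^\top=\Big(\sum c^Q_{ij}x_ix_j\Big)\delta_e\delta_p^\top=0,$$
$$R_Q'+R_Q=\sum c^Q_{ij}\,a_i'\,x_j\delta_e^\top=\Big(\sum c^Q_{ij}x_ix_j\Big)\delta_{p'}\delta_e^\top=0.$$
So the views are preserved. A sort whose footprint avoids $p$ has no bit $\alpha_i(e)$ or $\gamma_{ij}(e,\cdot)$. On such a sort, the map only adds $\zeta$ to $\eta$. $\square$

**Lemma 5.** *There is a property of graphs on $n$ nodes, called $y$-validity, with the following features. Every $G_p(y,x)$ is $y$-valid, and $y$-validity is preserved by 3-WL equivalence. In polynomial time one can decide whether a graph is $y$-valid for some $y$ and, if so, find that unique $y$ and a solution for it.*

*Proof.* A graph is $y$-valid if it meets four conditions.

1. The looped nodes form a ruler of length $\ell$. Every other node has color zero, or a color recording $y$, a sort and, for check sorts, a view. Every sort has the prescribed number of nodes.
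2. If $\xi$ has a parent, each node of $V_\xi$ has exactly one arc to the parent's sort, and each node of that sort receives exactly two arcs from $V_\xi$.
3. Each $u\in V_z$ has exactly one out-neighbor $u_\xi$ in $V_\xi$ for every $\xi\in I_z$. If $\xi'$ is the parent of $\xi$, then $u_\xi\to u_{\xi'}$. Distinct nodes of $V_z$ have distinct tuples $(u_\xi)_{\xi\in I_z}$.
4. Every view satisfies its check. If $u\in V_z$ and $u'\in V_{z'}$ have $u_\xi=u'_\xi$ for all $\xi\in I_z\cap I_{z'}$, then their views agree on the common scope.

The graphs $G_p(y,x)$ meet these conditions. For the last one, note that a data coordinate in both scopes depends only on the bits in $I_z\cap I_{z'}$.

Each condition can be written with three variables and counting. Ruler node $j$ is the looped node with exactly $j$ looped in-neighbors, so colors are definable. The equality $u_\xi=u'_\xi$ says that $u$ and $u'$ have a common out-neighbor in $V_\xi$, which uses a third variable. The condition $u_\xi\to u_{\xi'}$ also uses three variables. Hence 3-WL equivalence preserves $y$-validity. The conditions can be checked in polynomial time, and $y$ is read from the colors.

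To find a solution, choose a node in each $V_\xi$ for which $\xi$ has no parent. In each remaining $V_\xi$, choose a node pointing to the node chosen for the parent.

For a check $z$, condition 2 shows that exactly $2^{|I_z|}$ tuples in $\prod_{\xi\in I_z}V_\xi$ respect the parent arcs. Since $|V_z|=2^{|I_z|}$, condition 3 shows that each is the tuple of exactly one node. Our choices thus select one node in every $V_z$. By condition 4, their views combine into data satisfying (5), where coordinates in no scope are set to zero. Output $x_i=\mathbf 1^\top A_i$. $\square$

**Lemma 6.** *Let $F$ be an equivariant network on $n$ nodes with a system of supports of size at most $K$. There is a network of size $\operatorname{poly}(n,|F|)$ that, given only $y$, outputs $F(G_o(y,x))$ whenever $x$ is a solution for $y$.*

*Proof.* For a set $U$ of at most $20K$ grid points, let $\operatorname{Safe}(U)$ be the union of the rows and columns that avoid $U$. There is at least one such row and one such column, so this set is nonempty and connected. It shrinks when $U$ grows.

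Let $U(\omega)$ be the union of the footprints of the nodes in $\operatorname{supp}\omega$. Then $|U(\omega)|\le10K$. By induction on depth, we compute $\omega(G_p)$ from $y$ for every neuron $\omega$ and every $p\in\operatorname{Safe}(U(\omega))$. Lemma 4(a) handles the inputs.

Consider another neuron $\omega$, and put $U=U(\omega)$. For each set $U'$ that occurs as some $U(\nu)$, let $\mathcal N=\{\nu:U(\nu)=U'\}$. Choose $p'\in\operatorname{Safe}(U\cup U')$ and a path from $p$ to $p'$ inside $\operatorname{Safe}(U)$. Composing the maps of Lemma 4(b) along this path gives an isomorphism $\theta:G_p\to G_{p'}$. Its restriction to $\operatorname{supp}\omega$ is independent of $x$ and $y$.

If $\theta$ is odd, compose it with a transposition of two isolated nodes outside $\operatorname{supp}\omega$. Two even permutations that agree on $\operatorname{supp}\omega$ send $\omega$ to the same neuron. So $\omega^*=\theta\omega$ is independent of $x$ and $y$.

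Since $\theta$ preserves footprints, it preserves $\mathcal N$. By (1),
$$\sum_{\nu\in\mathcal N}w(\omega,\nu)\,\nu(G_p)=\sum_{\nu\in\mathcal N}w(\omega^*,\nu)\,\nu(G_{p'}).$$
The values needed on the right are already available, because $p'\in\operatorname{Safe}(U')$ and $\omega^*$ has the same depth as $\omega$. Sum over $U'$, add the bias and apply the activation to obtain $\omega(G_p)$.

Apart from the inputs, this uses one neuron for each pair $(\omega,p)$, with weights copied from $F$. The outputs have empty support, so $o$ is safe for them. $\square$

### C.3 Proof of Theorem 4

For the first inequality, let $f$ be as in Definition 3, and write $J(G)$ for the $k$-WL invariant. The sets
$$Y_b=\{J(G):f(G)=b\}\qquad(b=0,1)$$
are disjoint. They are defined by circuits of size $\operatorname{poly}(s)$, with $G$ as the witness. Compute $J$ by the equivariant network of Appendix A.1 and append an interpolant. This gives an equivariant network for $f$ of the required size.

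For the second inequality, take $B_0,B_1$ as in Definition 4. Build a system of size $\operatorname{poly}(s)$ expressing $B_{x_1}(y,z)=1$. Then $y\in Y_b$ exactly when there is a solution for $y$ with $x_1=b$. Apply Appendix C.1 with $K=s$.

Define $f$ on all graphs with $n$ nodes as follows. If the graph is valid for no $y$, let $f=0$. Otherwise let $f$ be the bit $x_1$ of the solution found by Lemma 5. This function has a network of size $s^{O(1)}$.

Since $Y_0$ and $Y_1$ are disjoint, $f$ equals 1 exactly on the graphs that are $y$-valid for some $y\in Y_1$. By Lemma 5, $f$ is 3-WL invariant, and hence $k$-WL invariant. So some equivariant network $F$ of size at most $\operatorname{Eq}_k(s^C)$ approximates $f$ within $1/3$.

If $|F|\ge2^s$, a truth table is an interpolant of size $|F|^{O(1)}$. Otherwise the orbit size of $F$ is less than $2^s\le\binom nK$, since $n\ge10K$. Lemmas 1 and 6 then give a network of size $\operatorname{poly}(s,|F|)$ whose output on each $y\in Y_b$ is within $1/3$ of $b$. Thresholding at $1/2$ gives an interpolant of size $\operatorname{poly}(s,|F|)$. $\square$

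### C.4 Proofs of the corollaries

*Proof of Corollary 1.* Let $Y_b$ consist of the pairs $(M,i)$ such that $M\ge2$ has at most $m$ bits and bit $i$ of its least prime factor is $b$. These sets are disjoint, and a prime factorization is a witness checkable in polynomial time. Repeated use of an interpolant factors $M$. Thus factoring has circuits of size $\operatorname{poly}(m)\operatorname{Int}(\operatorname{poly}(m))$, and Theorem 4 gives both claims. $\square$

*Proof of Corollary 2.* Inversion is an NP search problem, so it takes polynomial time if P = NP.

Conversely, suppose that a polynomial-time inverter exists. Given a Boolean circuit, form its system, with $y$ empty. Let $F$ be the table computation for the $k$-WL invariant. The index tuples of its neurons give supports of size at most a constant $K$ depending on $k$. Use this $K$ in Appendix C.1.

For this $F$, the construction in Lemma 6 takes polynomial time, because $\omega^*$ is obtained by applying the known part of $\theta$ to the index tuple of $\omega$. Evaluate the resulting network, and run the inverter on its output with a polynomial time limit.

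If the system has a solution $x$, that output is the invariant of $G_o(y,x)$. The inverter then returns a $k$-WL equivalent graph, which is valid by Lemma 5. If the system has no solution, Lemma 5 shows that no valid graph exists. Checking whether the inverter returns a valid graph therefore decides satisfiability in polynomial time. $\square$
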